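\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\mathcal{S}}
\newcommand{\op}{2\rightarrow2}
\newcommand{\Bi}{B_{\mathrm{in}}}
\newcommand{\Bo}{B_{\mathrm{out}}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Ltr}{\hat{\mathcal{L}}_{train}}

\begin{document}

\begin{frontmatter}
\title{A short generalization analysis of an unfolding network for analysis-based Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
ADMM-DAD is an unfolding network for Compressed Sensing that learns a redundant analysis operator. Kouni and Panagakis bounded its generalization error by following a perturbation of this operator through the matrix inverse that appears in every layer. In this paper, we give a simpler proof of their bound. We first change variables, so that the network becomes a recurrent network whose only weights are two contractions. A single inequality then controls both the size of the layers' outputs and their sensitivity to the weights, and a geometric series bounds the Rademacher complexity. No matrix inverse is perturbed and no vector contraction principle is needed. We recover the original bound with its stated constants, from a stronger one that does not involve the upper frame bound. Two slips in the original statement have to be corrected, and we show that both corrections are necessary.
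\end{abstract}
\end{frontmatter}

\section{Introduction}

In \emph{Compressed Sensing} (CS), a signal is reconstructed from fewer linear measurements than its dimension, usually by an iterative algorithm that promotes sparsity \cite{rf}. A \emph{deep unfolding network} (DUN) runs a fixed number of iterations of such an algorithm and fits some of its parameters to data. The network ADMM-DAD \cite{admmdad} arises in this way from the alternating direction method of multipliers (ADMM) \cite{boyd}. Its trainable parameter is a redundant analysis operator $\Phi\in\R^{N\times n}$, shared by all $L$ layers.

For DUNs based on iterative soft thresholding (ISTA), generalization error bounds were obtained by Behboodi, Rauhut and Schnoor \cite{istagen}, \cite{schnoor}; see also \cite{shultzman} and the survey \cite{survey}. Their method bounds the outputs of the layers, deduces Lipschitz continuity in the parameters, and concludes with the vector contraction principle \cite{maurer} and Dudley's integral. Kouni and Panagakis \cite{kp} adapted it to ADMM-DAD and obtained a bound of order $\sqrt{NnL/s}$ for $s$ training samples. The later adversarial version \cite{adv} follows the same route. Most of the work in \cite{kp} comes from the matrix $(A^TA+\rho\Phi^T\Phi)^{-1}$, which enters the weights, the biases and the output map, and has to be perturbed in each of them.

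In this paper, we avoid that work by not using $\Phi$ as the parameter. Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{hypoth}, we embed the hypothesis class of ADMM-DAD in a class of recurrent networks parametrized by two contractions. In Section~\ref{lipsec}, we obtain the Lipschitz constant of this class from one inequality of the form $\mu_{k+1}\le5\mu_k$.
\item In Section~\ref{chain}, we bound the Rademacher complexity by chaining the losses directly. Section~\ref{genbounds} deduces the main theorems of \cite{kp}, including their numerical constants.
\item We use the hypotheses in the form in which the proof of \cite{kp} uses them. This differs from their printed form in two places (Remark~\ref{slips}). The supplementary material, which the proof does not need, shows that the theorem is false without these corrections.
\end{enumerate}

\noindent\textit{Notation.} The Euclidean, spectral and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. A \emph{contraction} is a matrix of spectral norm at most $1$. Soft thresholding, $\st_\tau(t)=\mathrm{sign}(t)\max(0,|t|-\tau)$, acts on vectors entrywise. An \emph{$\eta$-net} of a set $E$ is a subset of $E$ that contains a point within distance $\eta$ of each point of $E$. For bounded $E\subset\R^s$, we put $\omega(E)=\mathbb{E}\sup_{v\in E}\langle\epsilon,v\rangle$, where $\epsilon$ is uniform on $\{\pm1\}^s$. Euler's number is $\eu$.

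\section{Background on unfolding ADMM for analysis-based CS}

Fix $m<n<N$, a matrix $A\in\R^{m\times n}$ and numbers $\lambda,\rho,\Bo>0$. Analysis-based CS estimates $x\in\R^n$ from $y=Ax+e$ by minimizing $\frac12\|Ax-y\|_2^2+\lambda\|\Phi x\|_1$. Write
\[
R_\Phi=A^TA+\rho\Phi^T\Phi .
\]
Starting from $z^0=u^0=0$, the layers of ADMM-DAD, as defined in \cite{kp}, compute
\begin{align}
x^{k+1}&=R_\Phi^{-1}\big(A^Ty+\rho\Phi^T(z^k-u^k)\big),\label{xup}\\
z^{k+1}&=\st_{\lambda/\rho}(\Phi x^{k+1}-u^k),\label{zup}\\
u^{k+1}&=u^k+\Phi x^{k+1}-z^{k+1}.\label{uup}
\end{align}
After $L$ layers, the network applies \eqref{xup} once more and clips the result. Its \emph{decoder} is therefore
\[
h_\Phi(y)=\sigma(x^{L+1}),
\]
where $\sigma$ is the projection onto the Euclidean ball of radius $\Bo$ about the origin. In particular, $\sigma$ is $1$-Lipschitz. Standard ADMM has $+u^k$ in \eqref{zup}; Remark~\ref{sign} covers that convention as well.

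\section{Generalization Analysis of ADMM-DAD}

\subsection{Enlarging the hypothesis class of ADMM-DAD}\label{hypoth}

Let $\mathcal{F}\subset\R^{N\times n}$ be a nonempty class of analysis operators, and let $\mathbf{H}^L=\{h_\Phi:\Phi\in\mathcal{F}\}$. The training set $\mathbf{S}=\{(x_i,y_i)\}_{i=1}^s$ is drawn i.i.d.\ from a distribution $\mathcal{D}$, and $Y$ is the matrix with columns $y_i$. The empirical and true losses are
\[
\Ltr(h)=\frac1s\sum_{i=1}^s\|h(y_i)-x_i\|_2^2,\qquad
\mathcal{L}(h)=\mathbb{E}_{(x,y)\sim\mathcal{D}}\|h(y)-x\|_2^2 .
\]
Two assumptions are in force throughout this section.

\begin{assume}\label{a1}
There is $\Bi>0$ such that $\|x\|_2\le\Bi$ almost surely. We write $B=\Bi+\Bo$.
\end{assume}

\begin{assume}\label{a2}
There is $q>0$ such that, for every $\Phi\in\mathcal{F}$, the matrix $R_\Phi$ is invertible and $\|R_\Phi^{-1}\|_{\op}\le q$.
\end{assume}

\begin{remark}\label{slips}
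The proof in \cite{kp} rests on these same two inequalities. The first is printed there for $y$, but is used for $x$ to bound the loss; it is stated for $x$ in \cite{istagen}, \cite{adv}. The second is the inequality by which $q$ is introduced in the proof of \cite[Proposition~3.9]{kp}, for frames with a common lower frame bound $\alpha$. For such frames $R_\Phi\succeq\rho\alpha I$, so Assumption~\ref{a2} holds automatically for every $q\ge1/(\rho\alpha)$. The value printed in \cite{kp} is
\[
q_0=\frac{\rho}{\alpha-\rho\|A^TA\|_{\op}}.
\]
Our results include the choice $q=q_0$ whenever $q_0$ does bound $\|R_\Phi^{-1}\|_{\op}$, for example when $q_0>0$ and $\rho\ge1$. For small $\rho$ it need not do so, and the theorem with $q_0$ can then fail (see the supplementary material).
\end{remark}

We use three textbook facts, none of which concerns networks.

\begin{lemma}\label{facts}
\begin{enumerate}
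\item[(a)] \cite[Theorem 26.5]{shalev} Let the loss $\ell$ be bounded in absolute value by $c$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h$ in the hypothesis class $\mathcal{H}$ satisfies
\[
\mathcal{L}(h)\le\Ltr(h)+2\mathcal{R}_{\mathbf{S}}(\ell\circ\mathcal{H})+4c\sqrt{2\log(4/\delta)/s},
\]
where $\mathcal{R}_{\mathbf{S}}(\ell\circ\mathcal{H})=\frac1s\,\omega\big(\{(\ell(h,x_i,y_i))_{i=1}^s:h\in\mathcal{H}\}\big)$ is the empirical Rademacher complexity.
\item[(b)] (Massart's lemma, \cite[Theorem 3.7]{mohri}) If $E\subset\R^s$ is finite and $\|v\|_2\le r$ on $E$, then $\omega(E)\le r\sqrt{2\log|E|}$.
\item[(c)] \cite[Proposition C.3]{rf} For every $\eta>0$, the unit ball of a $d$-dimensional real normed space has an $\eta$-net with at most $(1+2/\eta)^d$ points.
\end{enumerate}
\end{lemma}

We now introduce the larger class. Put $\tau=\lambda\sqrt{q/\rho}$, which does not depend on $\Phi$.

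\begin{definition}
Let $\mathcal{B}$ be the set of pairs of contractions $(U,V)$, with $U\in\R^{N\times n}$ and with $V\in\R^{n\times n}$ symmetric. For such a pair and $y\in\R^m$, set $g=qA^Ty$, $u_0=w_0=0$ and
\begin{align}
p_k&=UVg+UU^Tw_k,\label{pk}\\
u_{k+1}&=(I-\st_\tau)(p_k-u_k)+2u_k,\label{uk}\\
w_{k+1}&=(2\st_\tau-I)(p_k-u_k)-2u_k.\label{wk}
\end{align}
The associated decoder is $h_{U,V}(y)=\sigma(V^2g+VU^Tw_L)$.
\end{definition}

The set $\mathcal{B}$ is the unit ball of the norm $\max(\|U\|_{\op},\|V\|_{\op})$. Since $n+1\le N$, the underlying space has dimension
\begin{equation}\label{dim}
d=Nn+\tfrac12n(n+1)\le\tfrac32Nn .
\end{equation}

\begin{lemma}\label{embed}
Every $h_\Phi\in\mathbf{H}^L$ equals $h_{U,V}$ for some $(U,V)\in\mathcal{B}$.
\end{lemma}

\begin{proof}
Put $c=\sqrt{q\rho}$ and
\[
V=(qR_\Phi)^{-1/2},\qquad U=c\,\Phi V.
\]
Then $V$ is a contraction by Assumption~\ref{a2}. So is $U$, because $U^TU=qV(\rho\Phi^T\Phi)V\preceq qVR_\Phi V=I$. With $u_k=cu^k$ and $w_k=c(z^k-u^k)$, the update \eqref{xup} reads $x^{k+1}=V^2g+VU^Tw_k$, and hence $c\,\Phi x^{k+1}=p_k$. Multiplying \eqref{zup} and \eqref{uup} by $c$ gives $cz^{k+1}=\st_\tau(p_k-u_k)$ and $u_{k+1}=u_k+p_k-cz^{k+1}$. These yield \eqref{uk} and \eqref{wk}.
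\end{proof}

\subsection{Lipschitzness with respect to $(U,V)$}\label{lipsec}

\begin{proposition}\label{lip}
If $(U,V),(U',V')\in\mathcal{B}$ are at distance $\eta$, then for every $y\in\R^m$,
\[
\|h_{U,V}(y)-h_{U',V'}(y)\|_2\le2\cdot5^Lq\|A^Ty\|_2\,\eta .
\]
\end{proposition}

\begin{proof}
We mark the iterates of the second network by primes, and put $\gamma=\|g\|_2$,
\begin{gather*}
a_k=\max(\|u_k\|_2,\|w_k\|_2),\qquad
\Delta_k=\max(\|u_k-u_k'\|_2,\|w_k-w_k'\|_2),\\
\mu_k=\Delta_k+2\eta(\gamma+a_k).
\end{gather*}
Each of $UV$, $UU^T$, $V^2$, $VU^T$ is a product of two contractions. It is thus a contraction, and it lies within $2\eta$ of its primed counterpart. Consequently,
\[
\|p_k\|_2\le\gamma+a_k,\qquad\|p_k-p_k'\|_2\le\mu_k,\qquad
\|h_{U,V}(y)-h_{U',V'}(y)\|_2\le\mu_L .
\]
The slopes of $\st_\tau$ are $0$ and $1$, so $I-\st_\tau$ and $2\st_\tau-I$ are $1$-Lipschitz. Both vanish at $0$. Hence \eqref{uk} and \eqref{wk} give $a_{k+1}\le\gamma+4a_k$ and $\Delta_{k+1}\le\mu_k+3\Delta_k$, so that
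\[
\mu_{k+1}\le\mu_k+3\Delta_k+2\eta(2\gamma+4a_k)\le5\mu_k .
\]
Since $\mu_0=2\eta\gamma$, the claim follows.
\end{proof}

\subsection{Chaining the Rademacher complexity}\label{chain}

We apply Dudley's chaining argument \cite{dudley} to the vectors of losses, with $\ell$ the squared error. Define
\begin{equation}\label{Gamma}
\Gamma_L=\frac{64\cdot5^Lq\|A^TY\|_F}{\sqrt{s}\,\Bo}.
\end{equation}

\begin{proposition}\label{rad}
We have $\mathcal{R}_{\mathbf{S}}(\ell\circ\mathbf{H}^L)\le4B\Bo\sqrt{Nn\log(\eu+\Gamma_L)/s}$.
\end{proposition}

\begin{proof}
Let $\mathbf{M}\subset\R^s$ be the image of $\mathcal{B}$ under the map
\[
(U,V)\longmapsto\big(\|h_{U,V}(y_i)-x_i\|_2^2-\|x_i\|_2^2\big)_{i=1}^s .
\]
Translations do not change $\omega$, so Lemma~\ref{embed} gives $\mathcal{R}_{\mathbf{S}}(\ell\circ\mathbf{H}^L)\le\omega(\mathbf{M})/s$. The function $\xi\mapsto\|\xi-x_i\|_2^2-\|x_i\|_2^2$ vanishes at $0$ and is $2B$-Lipschitz on $\{\|\xi\|_2\le\Bo\}$. Therefore $\mathbf{M}$ lies within $r=2B\Bo\sqrt{s}$ of $\mathbf{M}_0=\{0\}$, and by Proposition~\ref{lip} the displayed map is $(r\Gamma_L/32)$-Lipschitz.

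Write $\Lambda=\log(\eu+\Gamma_L)\ge1$. By Lemma~\ref{facts}(c), for each $j\ge0$ the set $\mathbf{M}$ has a $16^{-j-1}r$-net $\mathbf{M}_{j+1}$ with
\[
\log|\mathbf{M}_{j+1}|\le d\log(1+16^j\Gamma_L)\le d(\Lambda+3j)\le4^jd\Lambda .
\]
Each point of $\mathbf{M}_{j+1}$ is a point of $\mathbf{M}_j$ plus an increment of norm at most $16^{-j}r$. There are at most $|\mathbf{M}_{j+1}|$ such increments, one for each point, so Lemma~\ref{facts}(b) gives
\[
\omega(\mathbf{M}_{j+1})\le\omega(\mathbf{M}_j)+8^{-j}r\sqrt{2d\Lambda}.
\]
Moreover, $\omega(\mathbf{M})\le\omega(\mathbf{M}_j)+16^{-j}r\sqrt{s}$ by the Cauchy--Schwarz inequality. Letting $j\to\infty$ and using \eqref{dim}, we obtain $\omega(\mathbf{M})\le\frac87r\sqrt{3Nn\Lambda}\le2r\sqrt{Nn\Lambda}$.
\end{proof}

\subsection{Generalization error bounds}\label{genbounds}

\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathbf{H}^L$ satisfies
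\[
\mathcal{L}(h)\le\Ltr(h)+8B\Bo\sqrt{\frac{Nn}{s}}\sqrt{\log(\eu+\Gamma_L)}+4B^2\sqrt{\frac{2\log(4/\delta)}{s}},
\]
with $\Gamma_L$ as in \eqref{Gamma}.
\end{theorem}

\begin{proof}
The loss is at most $B^2$. Insert Proposition~\ref{rad} into Lemma~\ref{facts}(a).
\end{proof}

It remains to compare $\Gamma_L$ with the constant of \cite{kp}. Given an upper frame bound $\beta$, put $\kappa=\beta q\rho$, $G=3(1+2\kappa)$ and $P=q\|A\|_{\op}\|Y\|_F$. In this notation, the constants defined in \cite[Theorem 3.10 and Corollary 3.11]{kp} are
\begin{align*}
K_L&=qG^L+\sum_{k=2}^LG^{L-k}\Big(qG+36\kappa(1+\kappa)P\sum_{i=0}^{k-2}G^i\Big),\\
\Sigma_L&=2q\rho\sqrt{\beta}\Big(K_L+P\sum_{k=1}^LG^k\Big),\qquad L\ge2.
\end{align*}
We use only these definitions.

\begin{corollary}[{\cite[Theorems 3.14 and 3.15]{kp}}]\label{source}
Suppose in addition that $L\ge2$ and that $\|\Phi^T\Phi\|_{\op}\le\beta$ on $\mathcal{F}$. With probability at least $1-\delta$, every $h\in\mathbf{H}^L$ satisfies
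\begin{equation}\label{kpbound}
\begin{split}
\mathcal{L}(h)\le\Ltr(h)&+8(\Bi+\Bo)\Bo\sqrt{\frac{Nn}{s}}
\sqrt{\log\Big(\eu\Big(1+\frac{2\sqrt{\beta}\,\Sigma_L}{\sqrt{s}\,\Bo}\Big)\Big)}\\
&+4(\Bi+\Bo)^2\sqrt{\frac{2\log(4/\delta)}{s}} .
\end{split}
\end{equation}
If $\Bi=\Bo$, both prefactors equal $16\Bo^2$.
\end{corollary}

\begin{proof}
As $m<n$, there is a unit vector $v\in\ker A$. For $\Phi\in\mathcal{F}$ we have $1/q\le v^TR_\Phi v\le\rho\beta$, so $\kappa\ge1$ and $G\ge9$. We keep only the multiple of $P$ in the term $k=2$ of $K_L$, and the last two terms of $\sum_kG^k$. This gives
\[
\sqrt{\beta}\,\Sigma_L\ge2P\,(72\cdot9^{L-2}+9^{L-1}+9^L)=4\cdot9^LP\ge12\cdot5^Lq\|A^TY\|_F .
\]
Since $24\eu>64$, we get $\Gamma_L\le2\eu\sqrt{\beta}\,\Sigma_L/(\sqrt{s}\,\Bo)$, and Theorem~\ref{main} implies \eqref{kpbound}.
\end{proof}

This completes the proof of the main result. The next two remarks are by-products.

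\begin{remark}
For fixed $q$, $A$, $\Bi$, $\Bo$, $\delta$ and bounded measurements, Theorem~\ref{main} gives the rate $\sqrt{NnL/s}$. It needs neither $\beta$ nor the smallness condition of \cite[Assumption 3.2]{kp}. Applying it with $q=2^j$ and failure probability $\delta/(j(j+1))$, for $j=1,2,\dots$, covers all frames simultaneously.
\end{remark}

\begin{remark}\label{sign}
Suppose that \eqref{zup} has $+u^k$, as in \cite{boyd}, \cite{adv}. Then \eqref{uk} and \eqref{wk} become $u_{k+1}=(I-\st_\tau)(t_k)$ and $w_{k+1}=(2\st_\tau-I)(t_k)$, with $t_k=p_k+u_k$, and all the estimates above remain valid. In this case they can also be improved. With $t_{-1}=0$, the iteration takes the classical Douglas--Rachford form \cite{eckstein}
\[
t_k=UVg+\tfrac12t_{k-1}+\tfrac12(2UU^T-I)(2\st_\tau-I)(t_{k-1}),
\]
which is $1$-Lipschitz in $t_{k-1}$. Hence $\|w_k\|_2\le\|t_{k-1}\|_2\le k\gamma$ and
\[
\|t_k-t_k'\|_2\le\|t_{k-1}-t_{k-1}'\|_2+2(k+1)\eta\gamma .
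\]
For $k=L$, the right-hand side also bounds $\|h_{U,V}(y)-h_{U',V'}(y)\|_2$. So $(L+1)(L+2)$ replaces $2\cdot5^L$ in Proposition~\ref{lip}, and the rate becomes $\sqrt{Nn\log(L+1)/s}$.
\end{remark}

\noindent\textbf{Comparison with related work.} The shortest earlier argument known to us is that of \cite{kp}. It uses two lemmas on matrix inverses, an induction for the outputs, separate perturbation estimates for the weights, the biases and the output map, and a second induction for $K_L$. Lemma~\ref{embed} and Proposition~\ref{lip} replace all of these. The saving comes from covering $\mathcal{B}$ instead of $\mathcal{F}$: we never need the map $\Phi\mapsto(U,V)$ to be Lipschitz, or even continuous. Chaining is still present, but the vector contraction principle and the evaluation of the entropy integral are not. The direct sum in Proposition~\ref{rad} also justifies the prefactor $8$ in \eqref{kpbound}. The Rademacher estimate displayed in \cite{kp} gives $16$ once it is doubled as in Lemma~\ref{facts}(a).

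Several ideas used here are known. Generalization bounds based on Lipschitz continuity in the weights appear in \cite{rnn} for recurrent networks, and in \cite{long}, which works directly with the class of losses. Enlarging a class by untying two related matrices is a device of \cite{istagen}, where it is applied to the last layer of an ISTA network. Whitening by $R_\Phi^{-1/2}$ is standard in least squares. To our knowledge, its use to parametrize ADMM-DAD by contractions is new.

\section{Conclusion and Future Work}

We showed that ADMM-DAD is a recurrent network whose weights are two contractions, and derived its generalization error bound from this description by one recursion and one geometric series. It would be interesting to know whether the same parametrization shortens the adversarial analysis of \cite{adv}, where the input of the network also depends on the learned operator.

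\section*{Supplementary material: the two corrections are necessary}

Nothing above depends on this part. It shows that \eqref{kpbound} fails if either hypothesis discussed in Remark~\ref{slips} is taken as printed.

\subsection*{A bound on $y$ cannot replace the bound on $x$}

Let $x$ equal $0$ or $v\in\ker A$ with equal probability, and let $y=Ax=0$. Every decoder returns $0$. For odd $s$, with probability $1/2$ we have $\mathcal{L}(h)-\Ltr(h)\ge\|v\|_2^2/(2s)$. The error terms in \eqref{kpbound} do not depend on $v$, so \eqref{kpbound} fails for $\delta<1/2$ and large $v$.

\subsection*{The number $q_0$ cannot replace $q$}

Take $(m,n,N)=(2,3,4)$, $A=[I_2\,|\,0]$, $\Bi=\Bo=1$, and signals of the form $x=(y,0)$. Let $\Phi$ be $\varphi I_3$ with a zero row appended, where $\varphi>0$. We begin with $\rho=1$.

\smallskip
\noindent\textit{Step 1: the decoder for large $L$.} Only the first two coordinates of the iterates are nonzero, and they evolve independently. Fix one of them, $j$, and write $u_k=u_j^k/\lambda$ and $w_k=(z_j^k-u_j^k)/\lambda$. Then
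\[
t_k=b+\theta w_k-u_k,\quad u_{k+1}=2u_k+t_k-\st_1(t_k),\quad w_{k+1}=\st_1(t_k)-u_{k+1},
\]
where $\theta=\varphi^2/(1+\varphi^2)$ and $b=b_j=\varphi y_j/(\lambda(1+\varphi^2))$. We study this recursion for $0\le\theta<b<1$, and put $u_*=(1+b)/(1+\theta)>1$.

As long as $u_k\le u_*$, we have $|t_k|\le1$, so $w_{k+1}=-u_{k+1}$ and $u_{k+1}=(1-\theta)u_k+b$. Since $b>\theta u_*$, the sequence $u_k$ eventually exceeds $u_*$. From then on, induction gives $w_k\le-u_k$, $t_k<-1$ and
\[
u_{k+1}=2u_k-1,\qquad w_{k+1}=\theta w_k-3u_k+b+2 .
\]
Thus $C(b,\theta)=2^{-k}(u_k-1)>0$ is the same for all $k$ with $u_k>u_*$, and $2^{-k}w_k\to-3C(b,\theta)/(2-\theta)$. It follows that, as $L\to\infty$, $h_\Phi(y)$ tends to the unit vector in the direction of $-(C(b_1,\theta),C(b_2,\theta),0)$.

The function $C$ is continuous, because each $u_k$ is continuous in $(b,\theta)$ and $u_k>u_*$ is an open condition. For $\theta=0$ and $b=1/T$, we have $u_k=k/T$ up to $k=\lfloor T\rfloor+2$, the first index with $u_k>u_*$. Hence
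\[
C(1/T,0)=F(T)/T,\qquad F(T)=2^{-\lfloor T\rfloor-2}\big(2+\lfloor T\rfloor-T\big).
\]
The function $F$ is continuous and positive. It satisfies $F(T+1)=F(T)/2$, $F(0)/F(\frac12)=\frac43$ and $F(\frac12)/F(1)=\frac32$.

\smallskip
\noindent\textit{Step 2: overfitting.} Let $s=10^9$ and $J=2s$, and let $H$ be a large even integer. Let $\mathcal{D}$ be uniform on the $J$ signals with measurements
\[
y^{(i)}=\Big(\frac{1}{2+H^{-i}},\ \frac{1}{2+H^{-i}+\frac12H^{-J-1}}\Big),\qquad i=1,\dots,J .
\]
For $E\subset\{1,\dots,J\}$, let $h_E$ be the decoder with $\varphi=\lambda/\nu$, where $\nu$ is the integer $H^{J+1}+\frac12\sum_{l\in E}H^l$. On the input $y^{(i)}$, as $\lambda\to0$, we have $\theta\to0$ and $b_j\to1/T_j$, where $T_j=\nu/y_j^{(i)}$. As $H\to\infty$,
\[
T_1\equiv\tfrac12\mathbf{1}_{\{i\in E\}}+o(1)\pmod 1,\qquad T_2-T_1\to\tfrac12,\qquad T_2/T_1\to1,
\]
and $y^{(i)}\to(\frac12,\frac12)$. Now let $L\to\infty$, then $\lambda\to0$, then $H\to\infty$. By Step~1, $h_E(y^{(i)})$ tends to $-(3,2,0)/\sqrt{13}$ if $i\in E$, and to $-(4,3,0)/5$ otherwise. The corresponding losses tend to $\frac32+\frac5{\sqrt{13}}$ and $\frac32+\frac75$. The second exceeds the first by more than $0.013$.

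There are finitely many pairs $(i,E)$, so we can fix $H$, $\lambda$ and $L\ge2$ such that every loss is within $10^{-4}$ of its limit. For any training set, let $E$ be the set of indices that occur in it. Then $|E|\le J/2$, and therefore
\begin{equation}\label{gap}
\mathcal{L}(h_E)-\Ltr(h_E)>0.006 .
\end{equation}

\smallskip
\noindent\textit{Step 3: rescaling.} The finitely many operators of Step~2 have common frame bounds $\alpha$ and $\beta$. Replace $(\Phi,\rho,\lambda)$ by $(t\Phi,t^{-2},\lambda/t)$. This multiplies $z^k$ and $u^k$ by $t$ and leaves every decoder unchanged, so \eqref{gap} persists. The frame bounds are multiplied by $t^2$, so the product $\rho\beta$ is unchanged, while $q_0$ becomes $1/(t^4\alpha-1)$. For large $t$ we have $q_0>0$, and Assumptions 3.1 and 3.2 of \cite{kp} hold.

If $\Sigma_L$ is computed with $q_0$, then $\kappa$, $P$ and $K_L$ tend to $0$ as $t\to\infty$. So does $\sqrt{\beta}\,\Sigma_L=2\kappa(K_L+P\sum_kG^k)$, uniformly over the training sets. For $\delta=\frac12$, the sum of the two error terms in \eqref{kpbound} thus tends to
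\[
16\big(\sqrt{12}+\sqrt{2\log8}\big)/\sqrt{s}<0.003 .
\]
By \eqref{gap}, for large $t$ the inequality \eqref{kpbound} with $q_0$ in place of $q$ fails on every training set.

\end{document}
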